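# A SHORT CONVERGENCE PROOF FOR THE SHIFTED PENALTY METHOD WITH CONE CONSTRAINTS IN A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Quadratic penalties [2] enforce a constraint by letting a coefficient grow without bound. Hestenes [3] and Powell [6] proposed keeping the coefficient fixed and moving the centre of the penalty. Extending [6], [7], [9], Wierzbicki and Kurcyusz [10] announced a convergence theorem for this method with cone constraints in a Hilbert space. It concerns differentiable or convex problems whose penalized subproblems have global minimizers and whose multipliers are Lipschitz functions of the right-hand side. It asserts stability of degree 2 and, for large coefficients, linear convergence of the multipliers and the residuals.

This note proves that result, Theorem (5.3), with the constant given in [10] and with a misprinted sign in the iteration corrected. The Lipschitz estimate is needed only at the origin. The proof uses (2.1), (3.3) and (3.4), all proved below, and reduces every assertion to one pair of inequalities. The other two theorems of [10] are also treated: (4.2) as announced, and (5.2) with two necessary corrections. Neither is used for (5.3).

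The ingredients are classical. The slack formula (3.3) and the use of a quadratic minorant to exclude distant minimizers come from Rockafellar [7]. Rates of order $1/\varrho$ were obtained by Bertsekas [1] under second-order conditions in $\mathbb R^n$, and by Rockafellar [8] for convex programs under a Lipschitz condition at the origin. The closest later work is that of Kanzow and Steck [4]. For twice continuously differentiable constraints, they pass from calmness of the Kuhn–Tucker system to a primal-dual error bound, and then to a local rate.

The simplification here is to estimate only in the constraint space, and to read off stability from the same estimate as convergence. No primal error bound, second derivative, fixed point theorem or implicit function theorem is needed, and the projection is never differentiated. The note [10] contains no proofs. I have not been able to consult its longer sequel [11], and I claim no priority over it for any individual step.

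## 2. Projection on the dual cone

Let $H$ be a real Hilbert space, $D\subset H$ a nonempty closed convex cone, and $D^*=\{k:\langle k,d\rangle\ge0\ \ \forall d\in D\}$. Write $x^{D^*}$ for the projection of $x$ on $D^*$. We need the following form of Moreau's decomposition [5].

**(2.1) LEMMA.** *The point $u=x^{D^*}$ is the unique element of least norm in $x+D$, and $\langle u,u-x\rangle=0$.*

*Proof.* Let $u=x+d$ be the element of least norm in the closed convex set $x+D$. Then $\langle u,d'-d\rangle\ge0$ for all $d'\in D$. The choices $d'=0$ and $d'=2d$ give $\langle u,d\rangle=0$, and hence $u\in D^*$. For $k\in D^*$ we have $\langle u-x,k-u\rangle=\langle d,k\rangle\ge0$, which characterizes $x^{D^*}$. ∎

## 3. The optimization problem and its perturbations

Let $E$ be a real Banach space, $Q\colon E\to\mathbb R$ and $P\colon E\to H$. For $p\in H$ consider the problem

$$(\mathrm P_p)\qquad \text{minimize } Q(y)\ \text{ over }\ Y_p=\{y\in E: p-P(y)\in D\}.$$

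Its infimum is denoted by $\hat Q(p)$. Solutions and minimizers are always global.

In the *differentiable case*, $Q$ and $P$ are Fréchet differentiable. In the *convex case*, $Q$ is convex and $P$ is $D$-convex, that is,

$$(1-t)P(y)+tP(z)-P(y+t(z-y))\in D\qquad(y,z\in E,\ 0\le t\le1).$$

**(3.1) DEFINITION.** A vector $\eta\in D^*$ is a *multiplier* for $(\mathrm P_p)$ at a solution $y$ if $\langle\eta,P(y)-p\rangle=0$ and

- $Q_y(y)+P_y^*(y)\eta=0$, in the differentiable case;
- $Q(y)\le Q(z)+\langle\eta,P(z)-p\rangle$ for all $z\in E$, in the convex case.

For $\varrho>0$ and $v\in H$, the *shifted penalty functional* is

$$\Phi(z,\varrho,v)=Q(z)+\tfrac\varrho2\|(P(z)-v)^{D^*}\|^2.\tag{3.2}$$

Since $z\in Y_s$ means $s\in P(z)+D$, Lemma (2.1) gives

$$\Phi(z,\varrho,v)=\min_{s:\ z\in Y_s}\Big\{Q(z)+\tfrac\varrho2\|s-v\|^2\Big\},\tag{3.3}$$

and the minimum is attained only at $s=v+(P(z)-v)^{D^*}$. This yields a direct proof of [10, (3.6)].

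**(3.4) PROPOSITION.** *Let $y$ minimize $\Phi(\cdot,\varrho,v)$, and put $q=v+(P(y)-v)^{D^*}$ and $\eta=\varrho(q-v)$. Then $y\in Y_q$ and*

$$Q(y)+\tfrac\varrho2\|q-v\|^2\le Q(z)+\tfrac\varrho2\|s-v\|^2\qquad\text{whenever } z\in Y_s.\tag{3.5}$$

*In particular, $y$ solves $(\mathrm P_q)$. In the differentiable and convex cases, $\eta$ is a multiplier for $(\mathrm P_q)$ at $y$.*

*Proof.* Formula (3.3) gives $y\in Y_q$ and (3.5), and taking $s=q$ shows that $y$ solves $(\mathrm P_q)$. Put $d=q-P(y)\in D$. By (2.1), $\eta\in D^*$ and $\langle\eta,d\rangle=0$.

In the differentiable case take $s=P(z)+d$. The right side of (3.5) is then a differentiable function of $z$ which is minimal at $y$. Its derivative there is $Q_y(y)+P_y^*(y)\eta$, which therefore vanishes.

In the convex case, $y+t(z-y)\in Y_{q+t(P(z)-q)}$ for $0<t\le1$. Inserting this pair in (3.5) and using the convexity of $Q$ gives

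$$0\le t\big(Q(z)-Q(y)+\langle\eta,P(z)-q\rangle\big)+O(t^2).$$

Divide by $t$ and let $t\to0$. ∎

## 4. The nonshifted penalty method

Fix $p$ and put

$$K(y)=\tfrac12\|(P(y)-p)^{D^*}\|^2,\qquad F(y,\varrho)=\Phi(y,\varrho,p)=Q(y)+\varrho K(y).\tag{4.1}$$

By (2.1), $K$ vanishes exactly on $Y_p$. A weak cluster point of a sequence means the weak limit of a subsequence. The argument below is the usual compactness argument, combined with (3.4).

**(4.2) THEOREM.** *Let $E$ be reflexive, let $Q$ and $K$ be weakly lower semicontinuous, and let $Q\ge\beta>-\infty$. Assume that for some $\varepsilon$ and some $\delta_0>0$ the sets $A_\delta=\{Q\le\varepsilon,\ K\le\delta\}$, $0\le\delta\le\delta_0$, are nonempty and bounded.*

(i) *There is $\bar\varrho$ such that $F(\cdot,\varrho)$ has a minimizer for every $\varrho\ge\bar\varrho$.*

*Let $\bar\varrho\le\varrho_n\to\infty$, let $y_n$ minimize $F(\cdot,\varrho_n)$, and put $p_n=p+(P(y_n)-p)^{D^*}$ and $\eta_n=\varrho_n(p_n-p)$. Then:*

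(ii) *$Q(y_n)\to\hat Q(p)$, $\varrho_nK(y_n)\to0$, and all weak cluster points of $\{y_n\}$ solve $(\mathrm P_p)$.*

(iii) *$p_n\to p$, and $y_n$ solves $(\mathrm P_{p_n})$.*

(iv) *In the differentiable and convex cases, $\eta_n$ is a multiplier for $(\mathrm P_{p_n})$ at $y_n$.*

(v) *Assume that $Q,P$ are continuously differentiable, or that they are continuous and the convex case holds. If $y_n\to\hat y$ in norm, then all weak cluster points of $\{\eta_n\}$ are multipliers for $(\mathrm P_p)$ at $\hat y$.*

*Proof.* (i) For $\varrho\ge\bar\varrho=1+(\varepsilon-\beta)/\delta_0$, the set $\{F(\cdot,\varrho)\le\varepsilon\}$ contains $A_0$ and lies in $A_{\delta_0}$. Reflexivity and weak lower semicontinuity give a minimizer.

(ii) Comparison with points of $Y_p$ gives

$$Q(y_n)+\varrho_nK(y_n)\le\hat Q(p)\le\varepsilon.$$

Thus $\{y_n\}$ is bounded and $K(y_n)\to0$. A weak cluster point $\bar y$ satisfies $K(\bar y)=0$ and $Q(\bar y)\le\hat Q(p)$, so it is a solution. Every subsequence has such a cluster point, whence $\liminf Q(y_n)\ge\hat Q(p)$. The displayed inequality now yields both limits.

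(iii), (iv) Apply (3.4), and note that $\|p_n-p\|^2=2K(y_n)$.

(v) The cone $D^*$ is weakly closed. In the conditions (3.1) for $(y_n,p_n,\eta_n)$, the vector $\eta_n$ is paired only with $P(y_n)-p_n$, with $P_y(y_n)h$ for $h\in E$, or with $P(z)-p_n$. These converge in norm, as do the terms involving $Q$. The conditions therefore pass to the limit along any weakly convergent subsequence of $\{\eta_n\}$. ∎

## 5. The shifted penalty method

Replacing $P$ by $P-p$, we may take $p=0$.

**(5.1) DEFINITION.** Problem $(\mathrm P_0)$ is *stable of degree 2* if there are $\varrho\ge0$ and $v\in H$ such that, for all $s$ near zero,

$$\hat Q(s)\ge\hat Q(0)+\varrho\langle v,s\rangle-\tfrac\varrho2\|s\|^2.$$

The next statement is Rockafellar's criterion [7] in the present setting.

**(5.2) THEOREM.** *If $\hat y$ solves $(\mathrm P_0)$, the following are equivalent.*

(a) *For some $\varrho>0$ and $v\in H$, the point $\hat y$ minimizes $\Phi(\cdot,\varrho,v)$ and $v+(P(\hat y)-v)^{D^*}=0$.*

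(b) *$(\mathrm P_0)$ is stable of degree 2, and $\Phi(\cdot,\varrho_0,0)$ is bounded below for some $\varrho_0>0$.*

*Proof.* Under (a), inequality (3.5) with $q=0$ gives (5.1) for every $s$. Hence $\hat Q(s)+\varrho\|s\|^2$ is bounded below, and by (3.3) so is $\Phi(\cdot,2\varrho,0)$.

Under (b), there are $\lambda\in H$ and $r>0$ such that, for all large $\varrho$,

$$\hat Q(s)+\langle\lambda,s\rangle+\tfrac\varrho2\|s\|^2\ge\hat Q(0)\qquad(\|s\|\le r).$$

If $m\le\Phi(\cdot,\varrho_0,0)$, the left side is at least $m-\|\lambda\|\|s\|+\frac{\varrho-\varrho_0}2\|s\|^2$ for every $s$. So for large $\varrho$ the inequality holds on all of $H$. With $v=-\lambda/\varrho$, formula (3.3) gives

$$\Phi(z,\varrho,v)\ge Q(\hat y)+\tfrac\varrho2\|v\|^2\ge\Phi(\hat y,\varrho,v)\qquad(z\in E).$$

Thus $\hat y$ is a minimizer, and for $z=\hat y$ the minimum in (3.3) is attained at $s=0$. This is (a). ∎

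The version in [10] assumes only that $\hat Q$ is locally bounded below, and omits the last clause of both (a) and (b). Neither clause can be dropped. Take $E=H=\mathbb R$ and $P(y)=y$.

- If $D=\{0\}$ and $Q(y)=-y^4$, the problem is stable, but $\Phi$ is always unbounded below.
- If $D=[0,\infty)$ and $Q(y)=-\min(1,\sqrt{y_+})$, the solution $\hat y=-1$ minimizes $\Phi(\cdot,2,-1)$. But $\hat Q(s)=-\sqrt s$ for $0\le s\le1$, so the problem is not stable.

We now come to the main result.

**(5.3) THEOREM.** *In the differentiable or the convex case, let $\mathcal O_p,\mathcal O_v$ be neighbourhoods of zero in $H$, and assume the following.*

(A) *$Y_0\ne\emptyset$, and there are $\eta_0\in H$ and $R\ge0$ such that $\|\eta-\eta_0\|\le R\|q\|$ whenever $q\in\mathcal O_p$ and $\eta$ is a multiplier for $(\mathrm P_q)$ at a solution.*

(B) *$\Phi(\cdot,\varrho,v)$ has a minimizer for all $\varrho>\varrho'$ and $v\in\mathcal O_v$.*

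*Then:*

(i) *$(\mathrm P_0)$ is stable of degree 2, and it has a solution at which $\eta_0$ is the unique multiplier.*

(ii) *There is $\varrho''>\varrho'$ such that for $\varrho\ge\varrho''$ the iteration*

$$v_1=0,\qquad y_n\in\operatorname{argmin}\Phi(\cdot,\varrho,-v_n),\qquad v_{n+1}=(P(y_n)+v_n)^{D^*}$$

*is well defined. For any choice of the minimizers, $v_n\in\mathcal O_v$, $p_n:=v_{n+1}-v_n\in\mathcal O_p$, $p_n\to0$ and $\varrho v_n\to\eta_0$.*

(iii) *If $\alpha>0$ and $\varrho\ge\varrho_\alpha:=\max\big(\varrho'',\frac{1+\alpha}\alpha R\big)$, then*

$$\|p_{n+1}\|\le\alpha\|p_n\|,\qquad \Big\|v_{n+1}-\frac{\eta_0}\varrho\Big\|\le\alpha\Big\|v_n-\frac{\eta_0}\varrho\Big\|.$$

In [10] it is assumed that each $(\mathrm P_q)$, $q\in\mathcal O_p$, has a unique solution and a unique multiplier $\eta(q)$, Lipschitz in $q$ with constant $R_\eta$. This implies (A) with $\eta_0=\eta(0)$ and $R=R_\eta$.

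*Proof.* Fix $z_0\in Y_0$, $\varrho_0>\max(\varrho',0)$, and a closed ball of radius $r>0$ about zero contained in $\mathcal O_p\cap\mathcal O_v$. Put $M=2\|\eta_0\|$ and $m=\min\Phi(\cdot,\varrho_0,0)\le Q(z_0)$. Choose

$$\varrho''>\max\Big\{2R,\ \ \varrho_0+\frac{2M}r+\frac{2(Q(z_0)-m)}{r^2}\Big\},$$

and let $\varrho\ge\varrho''$.

*The estimate.* Let $\|\lambda-\eta_0\|\le\|\eta_0\|$. Then $\|\lambda\|\le M$, so $\pm\lambda/\varrho\in\mathcal O_v$. Take any minimizer $y$ of $\Phi(\cdot,\varrho,-\lambda/\varrho)$, and let $q$ and $\eta=\lambda+\varrho q$ be as in (3.4). From (3.3), and from (3.5) with $(z,s)=(z_0,0)$,

$$m-\tfrac{\varrho_0}2\|q\|^2\le Q(y)\le Q(z_0)+M\|q\|-\tfrac\varrho2\|q\|^2.$$

If $\|q\|>r$, division by $\|q\|^2$ contradicts the choice of $\varrho''$. Hence $q\in\mathcal O_p$. Now (A) gives $\|\eta-\eta_0\|\le R\|q\|$, so that $\varrho\|q\|=\|\eta-\lambda\|\le R\|q\|+\|\lambda-\eta_0\|$. We have obtained

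$$\|\eta-\eta_0\|\le R\|q\|,\qquad(\varrho-R)\|q\|\le\|\lambda-\eta_0\|.\tag{5.4}$$

*Assertion* (i). Take $\lambda=\eta_0$. Then (5.4) forces $q=0$ and $\eta=\eta_0$. So $y$ solves $(\mathrm P_0)$ with multiplier $\eta_0$, which is unique by (A). On expanding the squares, (3.5) becomes (5.1).

*Assertions* (ii) *and* (iii). Put $e_n=\|\varrho v_n-\eta_0\|$ and $\theta=R/(\varrho-R)<1$. If $e_n\le\|\eta_0\|$, the estimate applies to $\lambda=\varrho v_n$, with $q=p_n$ and $\eta=\varrho v_{n+1}$. Thus $y_n$ exists, $v_n\in\mathcal O_v$, $p_n\in\mathcal O_p$, and

$$e_{n+1}\le R\|p_n\|,\qquad(\varrho-R)\|p_n\|\le e_n.$$

In particular $e_{n+1}\le\theta e_n$. Since $e_1=\|\eta_0\|$, all of this holds for every $n$ by induction. Combining the two inequalities in the other order gives $\|p_{n+1}\|\le\theta\|p_n\|$. Both sequences therefore tend to zero. Finally, $\varrho\ge\frac{1+\alpha}\alpha R$ implies $\theta\le\alpha$. ∎

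**(5.5) EXAMPLE.** Let $E=H=\mathbb R$, $D=\{0\}$, $P(y)=y$ and $Q(y)=-y-\frac R2y^2$ with $R>0$. Then $\eta(q)=1+Rq$, and for $\varrho>R$ the iteration gives

$$\varrho v_{n+1}-1=-\frac R{\varrho-R}(\varrho v_n-1).$$

So the factor $\theta$ cannot be improved.

The example also shows that the sign printed in [10] must be changed. There $y_n$ minimizes $\Phi(\cdot,\varrho,+v_n)$, with the same update of $v_n$. This would give $v_{n+1}-v_n=(1+\varrho v_n)/(\varrho-R)$, and hence $v_n\to\infty$ for every $\varrho>R$.

## 6. Conclusions

A minimizer of the shifted penalty functional solves a perturbed problem and, in the differentiable and convex cases, supplies a multiplier for it. Under (A) and (B), a large coefficient keeps the perturbation small, and the triangle inequality gives (5.4). Applied at the exact multiplier, (5.4) yields stability of degree 2. Applied along the iteration, it yields both linear rates with the sharp factor $R/(\varrho-R)$.
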